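\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\renewcommand{\paragraph}[1]{\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem*{young}{Young's Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\pos}{\mathit{pos}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\swap}{\mathit{swap}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Sym}{Sym}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{\bf Characterising Measures of Divisiveness by Reinforcement across Like-Minded Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

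\begin{document}
\maketitle

\begin{abstract}\noindent
A platform that collects rankings of three or more policy proposals might report both a collective ranking and the proposals that most divide its users. We require these reports to be jointly consistent: if two electorates share a collective ranking and some most divisive proposals, then exactly those proposals are most divisive for their union. We allow any ranking rule that is anonymous, neutral, Paretian, reinforcing, and defined by linear inequalities with rational coefficients. We then determine all ways of selecting divisive proposals that meet our requirement together with Anonymity, Neutrality, Continuity, and two unanimity axioms due to Endriss. A solution exists if and only if the ranking rule is a positional scoring rule, which excludes the Kemeny rule, and the solutions form an explicit family. If we also require that inverting a unanimously agreed tier of proposals has no effect, exactly one solution remains. The ranking rule must be the Borda rule, and the most divisive proposals are those that maximise the number of adjacent swaps needed to reach agreement on a pairwise comparison, summed over all comparisons in which they take part.
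\end{abstract}

\section{Introduction}

When citizens use an online platform to rank policy proposals, the organisers learn which proposals are popular. They also learn which ones are contested, and that can tell them where further deliberation is needed. \citet{NavarreteEtAl2024} demonstrated the value of this second kind of information on data from France and Brazil. But a platform that labels a proposal as divisive thereby directs public attention, so it should be able to explain why it uses one measure of divisiveness rather than another.

For popularity, social choice theory supplies such explanations in the form of characterisation theorems. The best known ones, for the Borda rule, the positional scoring rules, and the Kemeny rule \citep{Smith1973,Young1974,Young1975,YoungLevenglick1978}, all rest on the principle of \emph{Reinforcement}: an outcome on which two electorates agree should survive when they are merged. \citet{Endriss2025} initiated the search for comparable foundations for divisiveness. He formulated ten axioms, proved three impossibility theorems, and left open the problem of finding an adequate measure. He also showed that Reinforcement is inappropriate here. A proposal that one town loves and another town hates divides neither town, but it does divide their union.

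The two towns in this example disagree on how the proposals should be \emph{ranked}, so merging them brings a new conflict to light. This suggests that we should retain Reinforcement for electorates that arrive at the same collective ranking. Doing so amounts to applying the classical axiom, unchanged, to the platform's full report, consisting of a ranking and a most divisive proposal. It may seem that this only shifts the problem, as we now must choose a ranking rule as well. We show that, within a broad class of ranking rules, axioms on divisiveness can settle both choices at once.

\paragraph{Related work.}
Our model and four of our axioms are taken from \citet{Endriss2025}. \citet{ColleyEtAl2023} analyse a family of measures that generalises the one of \citet{NavarreteEtAl2024}, and they compare it to the variance of a proposal's rank. \citet{OuaguenouniEtAl2026} determine how much preference information such measures require, and they note that no canonical definition of divisiveness has been established. Characterisations exist for indices of the cohesiveness or polarisation of an entire profile \citep{AlcaldeUnzuVorsatz2013,CanEtAl2015}, but we know of none for selecting divisive proposals from ranked preferences.

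The measure we arrive at is built from a quantity due to \citet{DelemazureEtAl2024}. Their \emph{MaxSwap} rule selects the \emph{pair} of proposals for which the most adjacent swaps are needed to make everyone agree on that pair. They check this rule and several others against a list of axioms, but they do not characterise it.

The idea of demanding additivity only among objects that are ordered in the same way is familiar from inequality measurement and decision theory \citep{Weymark1981,Schmeidler1986}. Our proofs use the convexity techniques of \citet{Young1975} and, at one point, his characterisation of scoring rules. For recent characterisations of ranking rules in this tradition, see \citet{Lederer2024,Lederer2026}. Those results do not concern divisiveness.

\paragraph{Contribution.}
Suppose there are at least three proposals. We call a ranking rule $F$ \emph{regular} if it is anonymous, neutral, Paretian, reinforcing, and defined by linear inequalities with rational coefficients. We call a method for selecting divisive proposals \emph{$F$-admissible} if it satisfies Anonymity, Neutrality, Continuity, Endriss's Profile Unanimity and Position Unanimity, and Reinforcement for electorates that share a collective ranking under~$F$. For regular $F$ we prove three results.
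\begin{itemize}
\item An $F$-admissible method exists only if $F$ is a positional scoring rule (Theorem~\ref{thm:positional}). In particular, there is none for the Kemeny rule.
\item If $F$ is a positional scoring rule, the $F$-admissible methods are exactly the members of an explicit family with $m-2$ positive weights, where $m$ is the number of proposals (Theorem~\ref{thm:gap}).
\item If we add a strengthening of Endriss's Inversion Invariance, then $F$ must be the Borda rule and a single method remains (Theorem~\ref{thm:swap}).
\end{itemize}
That method is easy to compute. It satisfies eight of Endriss's ten axioms, and he showed each of the other two to be incompatible with those eight.

\paragraph{Paper overview.}
Section~\ref{sec:model} sets up the model, Section~\ref{sec:class} defines the functions to be characterised, and Section~\ref{sec:axioms} states the axioms. We prove the impossibility for non-positional rules in Section~\ref{sec:impossibility} and the two characterisations in Section~\ref{sec:characterisation}.

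\section{The Model}\label{sec:model}

In this section we recall the model of \citet{Endriss2025} and add ranking rules to it.

\paragraph{Notation and terminology.}
We fix a set $X$ of $m\geq 3$ \emph{proposals} and write $X!$ for the set of strict rankings of~$X$. Rankings are written as words, with the best proposal first. A \emph{profile} $R:N\to X!$ assigns a ranking $R_i$ to every agent $i$ in a finite nonempty electorate $N\subset\mathbb{N}$. The position of $x$ in $R_i$ is $\pos^R_i(x)$, with $1$ being the top. A profile is \emph{unanimous} if all of its rankings coincide, and \emph{perfectly uniform} if all $m!$ rankings occur equally often. We write $R\oplus R'$ for the union of two profiles with disjoint electorates, and $\ell R$ for a union of $\ell$ copies of~$R$.

\begin{definition}
A \textbf{divisiveness selection function} (DSF) $\Delta$ assigns to every profile a nonempty subset of~$X$. A \textbf{ranking rule} $F$ assigns to every profile a nonempty subset of~$X!$.
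\end{definition}

\noindent
A function $G$ of either type satisfies \emph{Anonymity} if $G(R)$ depends only on how often each ranking occurs in~$R$. It satisfies \emph{Neutrality} if $G(\pi R)=\pi G(R)$ for every permutation $\pi$ of~$X$. It satisfies \emph{Reinforcement} if $G(R\oplus R')=G(R)\cap G(R')$ whenever this intersection is nonempty. Finally, it satisfies \emph{Continuity} if for any $R$ and $R'$ we have $G(\ell R\oplus R')\subseteq G(R)$ for all sufficiently large~$\ell$.

\paragraph{Ranking rules.}
We work with the following class of rules.

\begin{definition}\label{def:regular}
A ranking rule $F$ is \textbf{regular} if:
\begin{itemize}
\item[$(i)$] it satisfies Anonymity, Neutrality, and Reinforcement;
\item[$(ii)$] it is Paretian: if all agents rank $x$ above $y$, then so does every ranking in $F(R)$;
\item[$(iii)$] for every $r\in X!$, the condition $r\in F(R)$ is equivalent to a finite system of weak homogeneous linear inequalities, with rational coefficients, in the numbers of agents reporting each ranking.
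\end{itemize}
\end{definition}

\noindent
Condition~$(iii)$ implies Continuity, because an inequality that fails at $R$ also fails at $\ell R\oplus R'$ for large~$\ell$.

The \emph{Kemeny rule}, which minimises the sum of the Kendall tau distances to the reported rankings, is regular. So is any variant that first applies a strictly increasing rational-valued function, such as the square, to each distance. For another class of examples, take rational numbers $w_1>\cdots>w_m$ and let
\[
B_x(R)=\sum_{i\in N}w_{\pos^R_i(x)}.
\]
The \emph{positional scoring rule} $F_w$ returns all rankings along which these scores are nonincreasing. The \emph{Borda rule} is the case of $w_k=m-k$. From now on, $w$ always denotes a strictly decreasing rational vector, and $\delta_k=w_k-w_{k+1}$.

\section{A Class of Divisiveness Selection Functions}\label{sec:class}

We first define a single DSF and then the family to which it belongs.

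\paragraph{Counting swaps.}
Suppose we want everyone to rank $y$ above $x$ and may only swap adjacent proposals in individual rankings. The number of swaps needed is
\[
A_{xy}(R)=\sum_{i\in N}\max\{\pos^R_i(y)-\pos^R_i(x),\,0\}.
\]
So the cost of reaching agreement on $x$ and $y$, in either direction, is $\swap_{xy}(R)=\min\{A_{xy}(R),A_{yx}(R)\}$. This is the pairwise quantity of \citet{DelemazureEtAl2024}.

\begin{definition}
The \textbf{swap DSF} is given by
\[
\Delta_{\swap}(R)=\argmax_{x\in X}\sum_{y\neq x}\swap_{xy}(R).
\]
\end{definition}

\begin{example}\label{ex:variance}
In the profile $(abcde,\,badce)$, the pairs $\{a,b\}$ and $\{c,d\}$ each cost one swap and all other pairs cost nothing. So $\Delta_{\swap}$ returns $\{a,b,c,d\}$. Adding a perfectly uniform profile raises every $A_{xy}$ by the same amount and does not change this outcome. In contrast, \citet{Endriss2025} observed that the \emph{rank-variance DSF}, which maximises the variance of a proposal's position, switches from $\{a,b,c,d\}$ to $\{e\}$ when each of the $120$ rankings is added once.
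\end{example}

\paragraph{Gap-based definitions.}
More generally, we can ask how far individual agents place $x$ from their own $j$th choice, and subtract how far the group places $x$ from its $j$th choice. Let $B_{(1)}(R)\geq\cdots\geq B_{(m)}(R)$ be the scores $B_x(R)$ in sorted order.

\begin{definition}
The \textbf{gap DSF} $\Delta_w^\lambda$ induced by $w$ and by real weights $\lambda_2,\ldots,\lambda_{m-1}>0$ returns the proposals $x$ that maximise
\[
\gap_x(R)=\sum_{j=2}^{m-1}\lambda_j\cdot\Bigl(\,\sum_{i\in N}\bigl|w_{\pos^R_i(x)}-w_j\bigr|-\bigl|B_x(R)-B_{(j)}(R)\bigr|\Bigr).
\]
\end{definition}

\begin{proposition}\label{prop:swap}
The swap DSF is the gap DSF with Borda scores and equal weights. Moreover, if $\mu_x$ and $\mathit{var}_x$ are the mean and variance of the position of $x$ in $R$, then
\[
\Delta_{\swap}(R)=\argmax_{x\in X}\Bigl(\mathit{var}_x+\bigl(\mu_x-\tfrac{m+1}{2}\bigr)^2-\sum_{y\in X}|\mu_x-\mu_y|\Bigr).
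\]
\end{proposition}

\begin{proof}
We have $2\,\swap_{xy}=A_{xy}+A_{yx}-|A_{xy}-A_{yx}|$ and, for Borda scores, $A_{xy}-A_{yx}=B_x-B_y$. Summing over $y$ gives
\[
2\sum_{y\neq x}\swap_{xy}=\sum_{j=1}^m\Bigl(\,\sum_{i\in N}|\pos^R_i(x)-j|-|B_x-B_{(j)}|\Bigr).
\]
The terms for $j=1$ and $j=m$ equal $|N|w_1-B_{(1)}$ and $B_{(m)}-|N|w_m$, so they do not depend on~$x$. This proves the first claim. For the second, divide by $|N|$ and use $\sum_{j}|k-j|=(k-\frac{m+1}{2})^2+\frac{m^2-1}{4}$.
\end{proof}

\noindent
Thus the swap DSF is rank variance with a correction term, and the two DSFs agree whenever all proposals have the same Borda score. It can be computed with $O(|N|m+m^2)$ arithmetic operations.

\paragraph{Comparing neighbours.}
We shall need another description of the gap DSFs. For any $s\in\mathbb{R}^m$, any $k<m$, and any position $l$, define
\[
S_x(R)=\sum_{i\in N}s_{\pos^R_i(x)},\qquad
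\theta_k=\frac{s_k-s_{k+1}}{\delta_k},\qquad
\psi_k(l)=s_l-s_k-\theta_k(w_l-w_k).
\]
We say that $s$ \emph{matches} $\lambda$ if $\theta_{j-1}-\theta_j=2\lambda_j$ for $2\leq j\leq m-1$. In that case the slopes $\theta_k$ are strictly decreasing, so $\psi_k(l)\geq 0$, with equality exactly for $l\in\{k,k+1\}$. Also, whenever the indices are in range,
\begin{equation}\label{eq:psi}
\psi_k(k-1)=2\lambda_k\delta_{k-1}\qquad\text{and}\qquad\psi_k(k+2)=2\lambda_{k+1}\delta_{k+1}.
\end{equation}

\begin{lemma}\label{lem:neighbours}
Every $\lambda$ is matched by some $s$. If $s$ matches $\lambda$, and $x$ and $y$ occupy positions $k$ and $k+1$ of some ranking in $F_w(R)$, then at $R$ we have
\begin{align*}
\gap_x-\gap_y&=S_x-S_y-\theta_k(B_x-B_y)\\
&=\sum_{i\in N}\bigl(\psi_k(\pos^R_i(x))-\psi_k(\pos^R_i(y))\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Take $s_l=\sum_j\lambda_j|w_l-w_j|$. Then $\theta_k=\sum_{j>k}\lambda_j-\sum_{j\leq k}\lambda_j$, so $s$ matches~$\lambda$. As $B_x=B_{(k)}$ and $B_y=B_{(k+1)}$, we get $\sum_j\lambda_j(|B_x-B_{(j)}|-|B_y-B_{(j)}|)=\theta_k(B_x-B_y)$. This gives the first equality, and the second holds by the definition of~$\psi_k$. Any other matching vector differs from $s$ by an affine function of $w$ and therefore has the same functions~$\psi_k$.
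\end{proof}

\section{Normative Requirements}\label{sec:axioms}

Besides Anonymity, Neutrality, and Continuity, we use four axioms for DSFs.

\paragraph{Unanimity axioms.}
The first two are due to \citet{Endriss2025}. They express that agreement is not a source of divisiveness.

\begin{axiom}
A DSF $\Delta$ satisfies \textbf{Profile Unanimity} if it returns $X$ on every unanimous profile.
\end{axiom}

\begin{axiom}
A DSF $\Delta$ satisfies \textbf{Position Unanimity} if, on profiles that are not unanimous, it never selects a proposal to which all agents assign the same position.
\end{axiom}

\paragraph{Reinforcement for like-minded electorates.}
Every profile is a union of one-agent profiles. So Reinforcement and Profile Unanimity force a DSF to return $X$ everywhere. Nor is it enough to restrict Reinforcement to electorates that agree on the best proposal: for two agents with different rankings but the same favourite, we would again have to return $X$, against Position Unanimity. We therefore ask for agreement on the entire collective ranking.

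\begin{axiom}
Given a ranking rule $F$, a DSF $\Delta$ satisfies \textbf{$F$-Reinforcement} if $\Delta(R\oplus R')=\Delta(R)\cap\Delta(R')$ whenever both $F(R)\cap F(R')$ and $\Delta(R)\cap\Delta(R')$ are nonempty.
\end{axiom}

\noindent
If $F$ satisfies Reinforcement, this says exactly that the joint report $R\mapsto F(R)\times\Delta(R)$ does too. If $F$ and $\Delta$ are anonymous and neutral, they return $X!$ and $X$ on a perfectly uniform profile. So $F$-Reinforcement then implies Endriss's \emph{Uniform Reinforcement}, under which adding such a profile never changes the selection.

\paragraph{Popularity and divisiveness.}
Endriss's \emph{Inversion Invariance} requires the selection to stay the same when all rankings are turned upside down. It reflects the view that what matters is how much agents disagree, rather than which side is ahead. The same view applies when a dispute is confined to part of the agenda. Call $Y\subseteq X$ a \emph{tier} of $R$ if every proposal outside $Y$ is either ranked above all of $Y$ by all agents or below all of $Y$ by all agents. To \emph{invert} $Y$ is to reverse the order of its members in every ranking.

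\begin{axiom}
A DSF $\Delta$ satisfies \textbf{Tier Inversion Invariance} if inverting a tier of a profile never changes the selection.
\end{axiom}

\noindent
The case of $Y=X$ is Inversion Invariance. We use this axiom only for our final theorem.

\paragraph{Admissible functions.}
We collect the remaining requirements under one name.

\begin{definition}
A DSF is \textbf{$F$-admissible} if it satisfies Anonymity, Neutrality, Continuity, Profile Unanimity, Position Unanimity, and $F$-Reinforcement.
\end{definition}

\begin{proposition}\label{prop:sufficient}
Every gap DSF $\Delta_w^\lambda$ is $F_w$-admissible.
\end{proposition}

\begin{proof}
Anonymity and Neutrality are clear. Continuity holds because $\gap_x$ is a continuous and positively homogeneous function of the numbers of agents reporting each ranking. On a unanimous profile all gaps are~$0$. If a ranking belongs to $F_w(R)$ and $F_w(R')$, then it belongs to $F_w(R\oplus R')$. By Lemma~\ref{lem:neighbours}, each difference $\gap_x-\gap_y$ at $R\oplus R'$ then is the sum of its values at $R$ and $R'$. This yields $F_w$-Reinforcement.

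For Position Unanimity, suppose $x$ is selected and all agents put it in position~$k$. We must show that $R$ is unanimous. Fix a matching $s$ and a ranking $x_1\cdots x_m\in F_w(R)$, and let $x=x_j$.

We first show that $j=k$. Choose $\beta$ with $\theta_k<\beta<\theta_{k-1}$, where $\theta_0=\infty$ and $\theta_m=-\infty$. Then $s_l-s_k>\beta(w_l-w_k)$ for all $l\neq k$. Hence $S_y-S_x>\beta(B_y-B_x)$ for all $y\neq x$. If $j<k$, then Lemma~\ref{lem:neighbours} gives, for $y=x_{j+1}$,
\[
\gap_y-\gap_x>(\theta_j-\beta)(B_x-B_y)\geq 0.
\]
If $j>k$, then for $y=x_{j-1}$ it gives $\gap_y-\gap_x>(\beta-\theta_{j-1})(B_y-B_x)\geq 0$. Both contradict the selection of~$x$.

So $x=x_k$. If $k<m$, then $\gap_{x_{k+1}}-\gap_x=\sum_i\psi_k(\pos^R_i(x_{k+1}))$. This sum of nonnegative terms cannot be positive. As position $k$ is taken, all agents put $x_{k+1}$ in position $k+1$, and $x_{k+1}$ is selected as well. If $k>1$, the same argument with $\psi_{k-1}$ applies to $x_{k-1}$. By induction in both directions, all agents report $x_1\cdots x_m$.
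\end{proof}

\section{An Impossibility Result}\label{sec:impossibility}

Nothing in the definition of a regular rule refers to scores for proposals. We now show that such scores are nonetheless unavoidable.

\begin{theorem}\label{thm:positional}
Let $m\geq 3$ and let $F$ be a regular ranking rule. If $F$ is not a positional scoring rule $F_w$, then no DSF is $F$-admissible.
\end{theorem}

\noindent
This covers the Kemeny rule. Indeed, if three agents rank three proposals as $abc$, $bca$, and $cab$, followed by a common ranking of the rest, then the Kemeny rule returns three rankings and every $F_w$ returns six.

For the proof, fix a regular $F$ and an $F$-admissible~$\Delta$. We first find, for each $k$, a linear function that tells us when $F$ swaps its $k$th and $(k+1)$st proposals. We then use $\Delta$ to relate these functions to one another, and deduce that they are differences of scores.

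\paragraph{Profiles as vectors.}
Following \citet{Young1975}, we regard a profile as a vector in $E=\mathbb{Q}^{X!}$ and a ranking as a basis vector. Let $\one$ be the sum of all rankings and let $\Phi=F\times\Delta$. Then $\Phi$ satisfies Neutrality, Reinforcement, and Continuity, and $\Phi(\one)=X!\times X$. So $\Phi(\ell v+\ell'\one)=\Phi(v)$ for all profiles $v$ and integers $\ell\geq 1$ and $\ell'\geq 0$. This equation extends $F$, $\Delta$, and $\Phi$ uniquely to all of $E$, and the three properties are preserved.

Condition~$(iii)$ of Definition~\ref{def:regular} also holds on $E$, once we discard the inequalities that are strict at~$\one$. Below, $\eps$ always is a positive rational, and linearity on $E$ means linearity over~$\mathbb{Q}$.

Call a map $G$ from $E$ to the nonempty subsets of a finite set \emph{consistent} if it is invariant under positive scaling, satisfies Reinforcement, and has $G(u+\eps z)\subseteq G(u)$ for all $u,z\in E$ and all small~$\eps$. Both $F$ and $\Phi$ are consistent. As soon as $G(u+\eps z)\subseteq G(u)$, adding a positive multiple of $u$ no longer changes the outcome. So we can define
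\[
G^u(z)=G(u+\eps z)\quad\text{for all sufficiently small }\eps.
\]
The map $G^u$ is again consistent. For Reinforcement, add $u+\eps z$ and $u+\eps z'$. For the last condition, fix a small $\eps$ and note that $G(u+\eps(z+\eps'z'))\subseteq G(u+\eps z)\subseteq G(u)$ for small $\eps'$, so the first of these sets is $G^u(z+\eps'z')$. Furthermore, $G^u(0)=G(u)$ and
\begin{equation}\label{eq:local}
G^u(z)=G(u)\cap G(z)\quad\text{whenever this intersection is nonempty.}
\end{equation}

Our first lemma is a separation argument of the kind used by Young.

\begin{lemma}\label{lem:three}
Let $G$ be a consistent map into the subsets of $\{a,b,c\}$ with $G(0)=\{a,b,c\}$. Suppose $G(u)=\{a,b\}$ and $G(u')=\{b,c\}$ for some $u,u'\in E$. Then there are linear functions $V_a,V_b,V_c:E\to\mathbb{R}$ with $G(z)=\argmax_xV_x(z)$ for all $z\in E$.
\end{lemma}

\begin{proof}
By Reinforcement, $G(-u)$ is disjoint from $G(u)$, so $G(-u)=\{c\}$. Likewise $G(-u')=\{a\}$, and also $G(u+u')=\{b\}$. So the three convex cones $D_x=\{z\in E\mid G(z)=\{x\}\}$ are nonempty. Along with any $z$, the cone $D_x$ contains $z\pm\eps r$ for all basis vectors $r$ and small~$\eps$. Hence the convex hulls of these cones in $\mathbb{R}^{X!}$ are open. They are disjoint, because otherwise two of them would share a rational point, and the rational points in the hull of $D_x$ belong to~$D_x$. So there are linear functions $h_{xy}=-h_{yx}$ that are positive on $D_x$ and negative on~$D_y$.

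Pick $z_x\in D_x$. If $x\in G(z)$, then $z+\eps z_x\in D_x$ for all $\eps$, so $h_{xy}(z)\geq 0$ for $y\neq x$. Thus $h_{ab}$, $h_{bc}$, and $h_{ca}$ are never all negative, on $E$ or, by density, on $\mathbb{R}^{X!}$. By Gordan's theorem of the alternative, $\alpha_1h_{ab}+\alpha_2h_{bc}+\alpha_3h_{ca}=0$ for some nonnegative coefficients that are not all zero. At $-u$ we have $h_{ab}=0$ and $h_{bc}<0<h_{ca}$. At $-u'$ we have $h_{bc}=0$ and $h_{ca}<0<h_{ab}$. So all three coefficients are positive.

Put $V_a=\alpha_1h_{ab}$, $V_b=0$, and $V_c=-\alpha_2h_{bc}$. Each $V_x-V_y$ is a positive multiple of $h_{xy}$, so $G(z)\subseteq\argmax_xV_x(z)$. Conversely, a maximiser $x$ at $z$ is the only maximiser at $z+\eps z_x$. So $\{x\}=G(z+\eps z_x)\subseteq G(z)$ for small~$\eps$.
\end{proof}

\paragraph{Disputes within a tier.}
From now on let $X=\{1,\ldots,m\}$, let $e$ be the ranking $1\,2\cdots m$, and let $\tau_k$ be the transposition of proposals $k$ and $k+1$. For an interval $I\subseteq X$ with $|I|\geq 2$, let $\Sym(I)$ be the group of permutations that move only members of~$I$. We abbreviate a ranking $\pi e$ with $\pi\in\Sym(I)$ by listing only the members of~$I$. Let $u_I$ be the sum of these rankings, and let $u_k=u_{\{k,k+1\}}=e+\tau_ke$. The Pareto condition, the unanimity axioms, and Neutrality give
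\[
\Phi(e)=\{e\}\times X\qquad\text{and}\qquad\Phi(u_I)=\{\pi e\mid\pi\in\Sym(I)\}\times I.
\]
Write $F_I\times\Delta_I$ for $\Phi^{u_I}$. These maps commute with $\Sym(I)$. The cone $C_I=\{z\mid e\in F_I(z)\}$ is defined by finitely many weak rational linear inequalities, namely by those for $e$ that are tight at~$u_I$. Note also that
\begin{equation}\label{eq:pair}
\Phi(u_k+\eps z)=\{e,\tau_ke\}\times\{k,k+1\}\quad\text{if $\tau_kz=z$ and $\eps$ is small.}
\end{equation}

\begin{lemma}\label{lem:wall}
For each $k<m$ there is a linear function $f_k:E\to\mathbb{Q}$ with $f_k(e)>0$ and $f_k\circ\tau_k=-f_k$ such that, whenever $F(v)$ meets $\{e,\tau_ke\}$,
\[
e\in F(v)\iff f_k(v)\geq 0\qquad\text{and}\qquad\tau_ke\in F(v)\iff f_k(v)\leq 0.
\]
\end{lemma}

\begin{proof}
Let $I=\{k,k+1\}$. By \eqref{eq:local}, $\tau_ke\notin C_I$. So one of the inequalities $f_k\geq 0$ defining $C_I$ has $f_k(\tau_ke)<0$. If $f_k(z)>0$, then $F_I(-z)=\{\tau_ke\}$. As $F_I(0)=\{e,\tau_ke\}$, Reinforcement then forces $F_I(z)=\{e\}$. Since $C_I$ is closed, it equals $\{z\mid f_k(z)\geq 0\}$. If $\tau_kz=z$, then both $z$ and $-z$ lie in $C_I$ by symmetry, so $f_k(z)=0$. Hence $f_k\circ\tau_k=-f_k$ and $f_k(e)>0$. The equivalences follow from \eqref{eq:local} and symmetry.
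\end{proof}

\noindent
For a linear function $g$ on $E$ and a ranking $r=\pi e$, write $g[r]=g\circ\pi^{-1}$. This is $g$ with the proposals renamed so that $r$ plays the role of~$e$. A linear identity between such expressions stays valid if we apply the same permutation of $X$ inside all brackets. The next lemma is the core of the proof.

\begin{lemma}\label{lem:identities}
After multiplying $f_2,\ldots,f_{m-1}$ by suitable positive constants, the following identities hold, where $a,b,c,d$ stand for $k,k+1,k+2,k+3$:
\begin{align}
&f_{k+1}[abc]=f_k[bca]&&(k\leq m-2),\label{eq:shift}\\
&f_k[abc]+f_k[bca]+f_k[cab]=0&&(k\leq m-2),\label{eq:cycle}\\
&f_k[abcd]+f_k[badc]+f_k[cdab]+f_k[dcba]=0&&(k\leq m-3).\label{eq:klein}
\end{align}
\end{lemma}

\begin{proof}
Fix $k\leq m-2$. Let $I=\{a,b,c\}$, $\sigma=\tau_k$, and $\tau=\tau_{k+1}$, and let $\gamma$ be the cycle $a\mapsto b\mapsto c\mapsto a$.

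\emph{Step 1: A local linear description of $\Delta$.}
As $\Phi(u_I+e)=\{e\}\times I$, we have $\Phi^{u_I+e}=\{e\}\times G$ for a consistent map $G$ with $G(0)=I$. By \eqref{eq:local}, $G(u_k)=\{a,b\}$ and $G(u_{k+1})=\{b,c\}$. So Lemma~\ref{lem:three} and \eqref{eq:local} provide linear functions $V_a,V_b,V_c$ such that
\begin{equation}\label{eq:V}
\Delta(v)\cap I=\argmax_{x\in I}V_x(v)\quad\text{whenever $e\in F(v)$ and $\Delta(v)\cap I\neq\emptyset$.}
\end{equation}
Put $p=V_a-V_b$ and $q=V_b-V_c$. Both vanish at $e$, and at $u_J$ for every interval $J\supseteq I$. Hence \eqref{eq:V} remains true with $F_J$ and $\Delta_J$ in place of $F$ and~$\Delta$.

\emph{Step 2: Symmetries of $p$ and $q$.}
By \eqref{eq:pair} and \eqref{eq:V}, $p$ vanishes on all $\sigma$-invariant vectors and $q$ on all $\tau$-invariant vectors. So $p\circ\sigma=-p$ and $q\circ\tau=-q$.

Next, let $J\supseteq I$ be an interval and $H$ a normal subgroup of $\Sym(J)$ that is transitive on~$J$. We claim that $p$ and $q$ vanish on the space $E^H$ of $H$-invariant vectors. Let $L\subseteq E^H$ be the subspace on which they do. Given $z\in E^H$, choose $\pi\in\Sym(J)$ with $e\in F_J(\pi z)$. Normality gives $\pi z\in E^H$, and transitivity gives $\Delta_J(\pi z)=J$. So $\pi z\in L$ by \eqref{eq:V}. Thus finitely many copies $\pi^{-1}L$ cover~$E^H$. A vector space over $\mathbb{Q}$ is not a finite union of proper subspaces, so $L=E^H$.

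For $J=I$ and the group generated by $\gamma$, the claim shows that
\begin{equation}\label{eq:pq}
p[abc]+p[bca]+p[cab]=0\qquad\text{and}\qquad q[abc]+q[bca]+q[cab]=0.
\end{equation}
By \eqref{eq:V}, the numbers $P=-p(u_{k+1})$ and $Q=q(u_k)$ are positive. Together with $p(e)=q(e)=0$, the symmetries just proved determine the following values:
\[
\begin{array}{c|rrrrrr}
 & abc & bac & acb & bca & cab & cba\\\hline
p & 0 & 0 & -P & P & -P & P\\
q & 0 & Q & 0 & Q & -Q & -Q
\end{array}
\]

\emph{Step 3: Vectors at which two rankings and three proposals are tied.}
Consider the $\sigma$-invariant vectors
\[
y_t=abc+bac-t\,(acb+bca),
\]
for which $p(y_t)=0$ and $q(y_t)=(1-t)Q$. We have $y_0\in C_I$ by \eqref{eq:local}. Since $C_I$ is defined by finitely many weak rational inequalities, there is a largest rational $t\in[0,1]$ with $y_t\in C_I$. For this $t$ we have $F_I(y_t)\supseteq\{abc,bac\}$ and, by \eqref{eq:V}, $a\in\Delta_I(y_t)$. If $F_I(y_t)$ contained a further ranking, then by symmetry it would contain $acb$ or $cab$.
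\begin{itemize}
\item In the first case, $\tau y_t=acb+cab-t(abc+cba)$ lies in $C_I$ and $a\in\Delta_I(\tau y_t)$. But $p(\tau y_t)=-(2+t)P<0$.
\item In the second case, $\gamma y_t=bca+cba-t(bac+cab)$ lies in $C_I$ and $b\in\Delta_I(\gamma y_t)$. But $p(\gamma y_t)=(2+t)P>0$.
\end{itemize}
Both cases contradict \eqref{eq:V}, so $F_I(y_t)=\{abc,bac\}$. By consistency and symmetry, the same holds for $y_{t+\eps}$ when $\eps$ is small. Hence $t=1$, and the vector $y=y_1$ satisfies $F_I(y)=\{abc,bac\}$ and $p(y)=q(y)=0$.

We argue in the same way for the $\tau$-invariant vectors $y'_t=abc+acb-t(bac+cab)$, for which $p(y'_t)=-(1-t)P$ and $q(y'_t)=0$. For the largest feasible $t$ we now have $c\in\Delta_I(y'_t)$. The rankings to be excluded are $bac$ and $bca$. They are ruled out by $q(\sigma y'_t)=(2+t)Q>0$ and $q(\gamma^{-1}y'_t)=-(2+t)Q<0$, respectively. So $y'=y'_1$ satisfies $F_I(y')=\{abc,acb\}$ and $p(y')=q(y')=0$.

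\emph{Step 4: Recovering $f_k$ and $f_{k+1}$ from $p$ and $q$.}
Let $z\in\ker f_k$. For small $\eps$ we have $F_I(y+\eps z)\subseteq\{abc,bac\}$. Since $f_k$ vanishes at $u_I$, $y$, and $z$, Lemma~\ref{lem:wall} shows that both rankings are returned. So $y+\eps z$ and its image $y+\eps\sigma z$ both lie in~$C_I$. By \eqref{eq:V}, Neutrality, and $p(y)=q(y)=0$, it follows that $a$ maximises $V_x(z)$ if and only if $b$ maximises $V_x(\sigma z)$. When $p(z)>0$, and thus $p(\sigma z)<0$, this reads
\[
p(z)+q(z)\geq 0\iff q(\sigma z)\geq 0.
\]
We may replace $z$ by $z-tu_k$ for any rational $t$. Doing so leaves $f_k(z)$ and $p(z)$ unchanged and lowers each of the two displayed quantities by~$tQ$. Hence the two quantities are equal.

Now $\ker f_k$ contains a vector on which $p$ is positive, namely $bca$ plus a suitable rational multiple of~$e$. So such vectors span $\ker f_k$, and the function $g=q\circ\sigma-p-q$ vanishes on all of $\ker f_k$. As $g(e)=Q>0$, it is a positive multiple of~$f_k$.

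Likewise, using $y'$, we find that for $z\in\ker f_{k+1}$ proposal $c$ maximises $V_x(z)$ if and only if $b$ maximises $V_x(\tau z)$. When $q(z)<0$, this reads $p(z)+q(z)\leq 0\iff p(\tau z)\leq 0$. Shifting $z$ by multiples of $u_{k+1}$ shows that these two quantities are equal. As before, $g'=p+q-p\circ\tau$ vanishes on $\ker f_{k+1}$. As $g'(e)=P>0$, it is a positive multiple of~$f_{k+1}$.

\emph{Step 5: The identities.}
By Step~2, $q[bac]=-q[bca]$ and $p[acb]=-p[cab]$. With \eqref{eq:pq} we obtain
\begin{align*}
g[abc]&=q[bac]-q[abc]-p[abc]=q[cab]-p[abc],\\
g'[abc]&=q[abc]+p[abc]-p[acb]=q[abc]-p[bca].
\end{align*}
So $g'[abc]=g[bca]$. Rescaling $f_2,f_3,\ldots$ in turn now gives \eqref{eq:shift}. The expression for $g$ and \eqref{eq:pq} give \eqref{eq:cycle}. Finally, if $k\leq m-3$, apply the claim of Step~2 to $J=\{a,b,c,d\}$ and the normal subgroup $H=\{\mathrm{id},(ab)(cd),(ac)(bd),(ad)(bc)\}$. As $\sigma$ preserves $E^H$, the function $g$ vanishes on~$E^H$. This is \eqref{eq:klein}.
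\end{proof}

\paragraph{From local identities to scores.}
The remainder of the argument is algebraic. Its first part adapts the standard derivation of the pair symmetry of the Riemann curvature tensor.

\begin{proof}[Proof of Theorem~\ref{thm:positional}]
We show that our fixed rule $F$ is of the form~$F_w$. Let $k\leq m-3$, keep the notation $a,b,c,d$, and put $T[abcd]=f_k[abcd]-f_k[abdc]$. Then $T$ changes sign if we swap its first two letters or its last two letters. So \eqref{eq:klein} says that $T[abcd]=-T[cdab]$.

By \eqref{eq:cycle}, the sum of $f_k$ over the cyclic shifts of its first three letters is zero. Applying \eqref{eq:cycle} to $f_{k+1}$ and then using \eqref{eq:shift} gives $f_k[bcad]+f_k[cdab]+f_k[dbac]=0$. So the same holds for cyclic shifts of the first, second, and fourth letters. Together these facts give
\[
T[abcd]+T[bcad]+T[cabd]=0.
\]
Exchanging $c$ and $d$ yields $T[abdc]+T[bdac]+T[dabc]=0$. By the three sign rules for $T$, this is
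\[
-T[abcd]+T[cabd]+T[bcad]=0.
\]
Hence $T=0$. In other words, $f_k[r]$ does not change when we swap the proposals in positions $k+2$ and $k+3$ of~$r$.

Writing rankings in full, repeated use of \eqref{eq:shift} shows that, for all $k<m$,
\[
f_1[x\,y\,z_3\cdots z_m]=f_k[z_3\cdots z_{k+1}\,x\,y\,z_{k+2}\cdots z_m].
\]
So the left-hand side is invariant under all adjacent swaps among $z_3,\ldots,z_m$. It thus depends only on $x$ and $y$ (which is trivial for $m=3$), and we denote it by~$\varphi_{xy}$. We have $f_k=\varphi_{k,k+1}$ and $\varphi_{xy}=-\varphi_{yx}$, and \eqref{eq:cycle} gives $\varphi_{xy}+\varphi_{yz}+\varphi_{zx}=0$. Therefore $\varphi_{xy}=B_x-B_y$, where $B_x=\frac1m\sum_{y\neq x}\varphi_{xy}$.

By construction $B_{\pi x}(\pi v)=B_x(v)$ for every permutation~$\pi$. So $B_x$ is the positional score of $x$ for the vector given by $w_k=B_k(e)$. This vector is rational, because $f_1$ is rational-valued, and $w_k-w_{k+1}=f_k(e)>0$. By Lemma~\ref{lem:wall}, $e\in F(v)$ implies $B_1(v)\geq\cdots\geq B_m(v)$. So $F(v)\subseteq F_w(v)$ for all $v$, by Neutrality. Conversely, if $r\in F_w(v)$, then $F_w(v+\eps r)=\{r\}$. Hence $\{r\}=F(v+\eps r)\subseteq F(v)$ for small~$\eps$.
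\end{proof}

\section{Characterisation Results}\label{sec:characterisation}

It remains to find the admissible DSFs for the positional scoring rules. We keep the notation of Section~\ref{sec:impossibility}, and we use the following result of \citet{Young1975}.

\begin{young}
If a function from profiles to nonempty subsets of $X$ satisfies Anonymity, Neutrality, Reinforcement, and Continuity, then there is a vector $s\in\mathbb{R}^m$ (not necessarily monotone, possibly constant) such that the function returns $\argmax_xS_x(R)$ on every profile~$R$.
\end{young}

\paragraph{The gap DSFs.}
Young's Theorem describes $\Delta$ on profiles where all proposals have the same score, because there $F_w$-Reinforcement is ordinary Reinforcement. We reduce every other profile to this case by closing the differences in score in a way that does not affect divisiveness.

\begin{theorem}\label{thm:gap}
Let $m\geq 3$ and let $F$ be a regular ranking rule. A DSF $\Delta$ is $F$-admissible if and only if $F=F_w$ and $\Delta=\Delta_w^\lambda$ for some strictly decreasing rational vector $w$ and some weights $\lambda_2,\ldots,\lambda_{m-1}>0$.
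\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:sufficient}. For the other, let $\Delta$ be $F$-admissible. By Theorem~\ref{thm:positional}, $F=F_w$ for some~$w$.

\emph{Step 1: Equal scores.}
Let $K=\{v\in E\mid B_1(v)=\cdots=B_m(v)\}$. On $K$ the rule $F$ returns all rankings, so $\Delta$ satisfies Reinforcement there. The orthogonal projection $\Pi:E\to K$ commutes with permutations of~$X$. Thus $R\mapsto\Delta(\Pi R)$ meets the conditions of Young's Theorem. Since $\one\in K$, every $v\in K$ becomes a profile in $K$ after scaling and adding a multiple of~$\one$. So there is an $s\in\mathbb{R}^m$ with
\begin{equation}\label{eq:K}
\Delta(v)=\argmax_xS_x(v)\quad\text{for all }v\in K.
\end{equation}
Let $M(v)$ be the matrix whose entry $(x,j)$ is the total weight in $v$ of the rankings with $x$ in position~$j$. If $M(v)=M(v')$, then $\Phi(v-v')=X!\times X$ by \eqref{eq:K}, and so $\Phi(v)=\Phi(v')$.

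\emph{Step 2: Changes in score that do not affect divisiveness.}
For each $k<m$ choose $t_k\in E$ with
\[
M(t_k)_{x,j}=\bigl([x\leq k]-\tfrac km\bigr)\cdot\bigl([j=k]-[j=k+1]\bigr),
\]
where a bracketed condition is $1$ if true and $0$ otherwise. Such a vector exists: the rational matrices with zero row and column sums are spanned by the matrices $M(r-r')$ for rankings $r$ and $r'$ that differ by a transposition. By averaging, we may assume that $t_k$ is invariant under all permutations that preserve $\{1,\ldots,k\}$. For $l<m$ we have
\begin{equation}\label{eq:t}
(B_l-B_{l+1})(t_k)=[l=k]\,\delta_k\qquad\text{and}\qquad(S_l-S_{l+1})(t_k)=[l=k]\,\theta_k\delta_k.
\end{equation}
In particular, $e\in F(t_k)$. Entry $(x,j)$ of $M(t_1+\cdots+t_{m-1})$ is $[x=j]-\frac1m$, so this matrix equals $M(e-\frac{1}{m!}\one)$.

We claim that $\Delta(t_k)=X$. By symmetry, $\Delta(t_k)$ is one of $\{1,\ldots,k\}$, $\{k+1,\ldots,m\}$, and~$X$. The vector $z=\sum_{l\neq k}t_l$ is $\tau_k$-invariant. So \eqref{eq:pair} and $F$-Reinforcement give, for small~$\eps$,
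\[
\Delta(u_k+\eps z+\eps t_k)=\{k,k+1\}\cap\Delta(t_k).
\]
By Step~1, the left-hand side equals $\Delta(u_k+\eps e)$, which is $\{k,k+1\}$. So $\Delta(t_k)$ contains both $k$ and $k+1$, and the claim follows.

\emph{Step 3: Arbitrary profiles.}
Let $v$ be a profile with $e\in F(v)$. The numbers $\alpha_k=(B_k(v)-B_{k+1}(v))/\delta_k$ are nonnegative and rational. By \eqref{eq:t}, the vector $v'=v-\sum_k\alpha_kt_k$ lies in~$K$. Step~2, $F$-Reinforcement, and \eqref{eq:K} give $\Delta(v)=\Delta(v')=\argmax_xS_x(v')$. Again by \eqref{eq:t},
\begin{equation}\label{eq:final}
S_k(v')-S_{k+1}(v')=S_k(v)-S_{k+1}(v)-\theta_k\bigl(B_k(v)-B_{k+1}(v)\bigr).
\end{equation}
For $2\leq k\leq m-1$ and $v=u_{k-1}$, the right-hand side equals $(\theta_{k-1}-\theta_k)\delta_{k-1}$. This number is positive, because $\Delta(u_{k-1})$ contains $k$ but not $k+1$. So the weights $\lambda_k=(\theta_{k-1}-\theta_k)/2$ are positive, and $s$ matches them. Comparing \eqref{eq:final} with Lemma~\ref{lem:neighbours} shows that $\Delta(v)=\Delta_w^\lambda(v)$ whenever $e\in F(v)$. Neutrality extends this to all profiles.
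\end{proof}

\paragraph{The swap DSF.}
Tier Inversion Invariance removes the remaining freedom, both in the ranking rule and in the weights.

\begin{theorem}\label{thm:swap}
Let $m\geq 3$ and let $F$ be a regular ranking rule. A DSF $\Delta$ satisfies Anonymity, Neutrality, Continuity, Position Unanimity, Tier Inversion Invariance, and $F$-Reinforcement if and only if $F$ is the Borda rule and $\Delta=\Delta_{\swap}$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:swap} and~\ref{prop:sufficient}, the swap DSF is admissible for the Borda rule. Inverting a tier $Y$ exchanges $A_{xy}$ and $A_{yx}$ if $x,y\in Y$, and changes neither if $x,y\notin Y$. For all other pairs, $\swap_{xy}=0$ before and after. So $\Delta_{\swap}$ satisfies Tier Inversion Invariance.

Now suppose $\Delta$ satisfies the axioms. In a unanimous profile $R$, any two adjacent proposals form a tier, and inverting it amounts to exchanging their names. So $\Delta(R)$ is invariant under these transpositions and must equal~$X$. Thus Profile Unanimity holds, and Theorem~\ref{thm:gap} gives $F=F_w$ and $\Delta=\Delta_w^\lambda$. Once more, let $a,b,c,d$ stand for $k,k+1,k+2,k+3$.

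For $k\leq m-2$, consider the profile $\ell\cdot abc+cba$, with $\ell$ so large that $F$ returns~$e$. By Position Unanimity only $a$ and $c$ can be selected. Inverting the tier $\{a,b,c\}$ amounts to exchanging their names, so both are selected. Lemma~\ref{lem:neighbours} and \eqref{eq:psi} give
\[
0=\gap_a-\gap_c=\psi_k(k+2)-\psi_{k+1}(k)=2\lambda_{k+1}(\delta_{k+1}-\delta_k).
\]
So all $\delta_k$ are equal. A positive affine transformation of $w$ changes neither $F_w$ nor $\Delta_w^\lambda$, so we may take $w$ to be the Borda vector.

For $k\leq m-3$, consider the profile $abcd+badc$, for which $e$ is among the rankings returned by~$F$. Only $a,b,c,d$ can be selected. The profile is invariant under $(ab)(cd)$, and inverting the tier $\{a,b,c,d\}$ amounts to applying $(ad)(bc)$. So all four are selected, and
\[
0=\gap_b-\gap_c=\psi_{k+1}(k)-\psi_{k+1}(k+3)=2(\lambda_{k+1}-\lambda_{k+2}).
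\]
Thus all weights are equal, and $\Delta=\Delta_{\swap}$ by Proposition~\ref{prop:swap}.
\end{proof}

\noindent
None of the last three axioms in Theorem~\ref{thm:swap} can be dropped. Without Position Unanimity, we could always return~$X$. Without Tier Inversion Invariance, every pair $(F_w,\Delta_w^\lambda)$ qualifies. Without $F$-Reinforcement, we could use rank variance, which \citet{Endriss2025} showed to violate even Uniform Reinforcement (see Example~\ref{ex:variance}).

Of the ten axioms of \citet{Endriss2025}, we have seen that the swap DSF satisfies Anonymity, Neutrality, Profile Unanimity, Position Unanimity, Uniform Reinforcement, and Inversion Invariance. These imply two more, Uniformity and Weak Position Unanimity. His impossibility theorems show that no DSF with these properties can satisfy either of the remaining two, Pareto Efficiency and Clone Consistency.

\section{Conclusion}

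Reinforcement is unsuitable for judgments of divisiveness taken in isolation, but it is informative when those judgments come with a collective ranking. For regular ranking rules, and under basic axioms of symmetry, continuity, and unanimity, it forces the ranking to be positional and the DSF to be a gap DSF. Tier Inversion Invariance then singles out the Borda rule and the swap DSF. A designer who accepts these axioms has a complete justification for one measure. A designer who is committed to the Kemeny rule must give up one of the conditions of admissibility.

We have not treated ranking rules that violate Reinforcement or that require irrational coefficients. Our proofs use rationality to construct exact ties, and we do not know whether Theorem~\ref{thm:swap} holds without it, or without Continuity of the DSF.

There also are empirical questions. By Proposition~\ref{prop:swap}, the swap DSF needs only the mean and the variance of each proposal's position, and \citet{OuaguenouniEtAl2026} show that both can be obtained from choices among pairs and triples of proposals. It should therefore be feasible to compare it with the measure of \citet{NavarreteEtAl2024} on platforms where participants do not supply complete rankings.

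\end{document}
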